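\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}

\begin{document}

\title{A short proof of the long run approximation\\ of the zero variance sampling density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broniatowski and Caron approximate the density of the first $k$ terms of an i.i.d.\ sample of size $n$, conditioned on a large or moderate deviation of a sum, with $k/n$ allowed to tend to $1$. We derive their theorem from a first order local limit estimate and the second moment of a likelihood ratio. The argument needs fewer hypotheses and gives a rate in total variation. Their rate is obtained for all large deviations and for moderate deviations down to the scale $n^{-1/3}$. Closer to the central limit zone the statement as printed can fail. We determine exactly when it holds, and the proof covers all these cases.
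\end{abstract}

\section{Introduction and notation}

\subsection{Context and earlier work}

Let $\X,\X_1,\dots,\X_n$ be i.i.d.\ with density $p_\X$ on $\mathbb{R}$. For a measurable real function $u$, write $\U:=u(\X)$ and $\U_{1,n}:=u(\X_1)+\dots+u(\X_n)$. An Importance Sampling estimate of $P(\U_{1,n}>na)$ has zero variance when the runs are drawn conditionally on $(\U_{1,n}>na)$. The main result of Broniatowski and Caron \cite[Theorem 2]{BC} is that an explicit density $g_{nA}$, which can be simulated, is close to the density $p_{nA}$ of the first $k$ coordinates of such a run.

Their proof builds on the corresponding result under the point condition $(\U_{1,n}=nv)$, for which see \cite{BC14}. There the conditional density is split into $k$ factors, and each factor is treated by Edgeworth expansions of order five. The product of the remainders is controlled through a maximal inequality and a bound on the largest summand under the conditional law. In \cite{BC} these controls are established again under $(\U_{1,n}>na)$, using sharp tail asymptotics and a condition on the variance function. This line of work starts from \cite{DF} and \cite{BR}. It has been extended to random vectors in \cite{Ca}, and to non identically distributed summands, again through Edgeworth expansions, in \cite{Ra}. We know of no other proof of the theorem.

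The gaussian case shows why much less is needed. Take $\X$ standard normal and $u(x)=x$, and let $m_i$ be the average that the last $n-i$ summands must have for the total to be $nv$. Given the past and the total, $\X_{i+1}$ is $N(m_i,1-\frac{1}{n-i})$. Using the tilted law $N(m_i,1)$ instead causes a relative error of order $1/(n-i)$. The sum of these orders diverges when $k/n\to1$. But the relative error between two probability densities has mean zero, so the errors add in square, and $\sum_{i<k}(n-i)^{-2}\le 1/(n-k)$. The same holds in general. Only the size of each error matters, and neither its form nor the normalizing constants have to be computed. Since the resulting bound is in $L^1$, it can be integrated over $v$, and no path estimate under $(\U_{1,n}>na)$ is required.

The ingredients are known. The factorization of the conditional density, with a new tilt at each step, is that of \cite{BR,BC14}. State dependent tilting, which provides our reference measure, was studied as a sampling scheme by Blanchet, Leder and Glynn \cite{BLG}. Lemma \ref{lem:chain} is an elementary second moment version of the principle of Kakutani \cite{Ka} and of Kabanov, Liptser and Shiryaev \cite{KLS}, that one step distances accumulate in square. Blanchet and Liu \cite[Lemma 10]{BL} use a second moment to approximate a conditioned heavy tailed walk in total variation. Lemma \ref{lem:llt} follows the classical Fourier argument of \cite[Chapter XVI]{Fe}. Both lemmas are proved below, and no result of \cite{BC} or \cite{BC14} is used.

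Section \ref{sec:cond} states the results, which are proved in full in Sections \ref{app:lem}--\ref{app:two}. Section \ref{sec:far} shows that the one restriction which we add to the statement of \cite{BC} is necessary; it plays no part in the proof.

\subsection{Notation and assumptions}

\subsubsection{Tilted densities}

The standing assumptions are those of \cite{BC}. The variable $\U$ has a density, its characteristic function is in $L^r$ for some $r\geq1$ (which we may take to be an integer), and $\phi(t):=E\exp(t\U)$ is finite near $0$. Let $\Theta$ be the interior of $\{\phi<\infty\}$. Let $m,s^2,\mu_3$ be the first three derivatives of $\log\phi$, and $J:=m(\Theta)$. For $v=m(t)$ in $J$ put
\[
\pi^v(x):=e^{tu(x)}p_\X(x)/\phi(t).
\]
Under $\pi^v$, the variable $u(\X)$ has mean $v$ and variance $s^2(t)$. When $v$ stays in a compact subset of $J$, this variance is bounded away from $0$, and $|u(\X)-v|$ has a uniformly bounded exponential moment of some positive order.

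\subsubsection{Conditional densities}

Let $f_N$ be the density of $\U_{1,N}$; it is bounded and continuous for $N\ge r$. With $y_1^i:=(y_1,\dots,y_i)$ and $u_{1,i}:=u(y_1)+\dots+u(y_i)$, the density of $\X_1^k$ given $(\U_{1,n}=nv)$ is
\begin{equation}\label{pnv}
p_{nv}(y_1^k)=\frac{f_{n-k}(nv-u_{1,k})}{f_n(nv)}\prod_{i=1}^kp_\X(y_i).
\end{equation}
It is chosen arbitrarily if $f_n(nv)=0$. The density of $\X_1^k$ given $(\U_{1,n}>na)$ is $p_{nA}$. Capital letters denote the corresponding distributions, $\mathfrak{n}(\mu,\alpha,\cdot)$ is the normal density with mean $\mu$ and variance $\alpha$, and $\|\cdot\|$ is the $L^1$ norm.

For probability densities $p$ and $g$, Markov's inequality bounds both $P(|p-g|>\varepsilon p)$ and $G(|p-g|>\varepsilon g)$ by $\|p-g\|/\varepsilon$. Hence, for densities depending on $n$ and any positive $\delta_n\to0$,
\begin{equation}\label{markov}
\|p-g\|=o(\delta_n)\quad\Longrightarrow\quad p=g\,(1+o_P(\delta_n))\ \text{ and }\ p=g\,(1+o_G(\delta_n)).
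\end{equation}

\subsubsection{Sequences}

The sequence $a=a_n>E\U$ converges to a point of $J$. The limit is $E\U$ for moderate deviations and is larger for large deviations. For $1\le k=k_n<n$ set
\[
\tau:=m^{-1}(a),\qquad \eta:=\sqrt{\frac{k}{n(n-k)}},\qquad \rho_n:=\frac{\eta}{n\tau^3}.
\]
Thus $\tau$ is positive and bounded, $1/n\le\eta\le(n-k)^{-1/2}$, and
\begin{equation}\label{eta}
\sum_{i=0}^{k-1}\frac{1}{(n-i)(n-i-1)}=\eta^2 .
\end{equation}
Constants denoted $C$ or $N_0$ may change from line to line. They depend only on $p_\X$, on $u$ and on the compact subset of $J$ under consideration.

\section{Conditioned runs}\label{sec:cond}

We begin with the point condition. For $0\le i\le k$ let
\[
m_i:=\frac{nv-u_{1,i}}{n-i},\qquad t_i:=m^{-1}(m_i).
\]
The approximating density of \cite{BC} is $g_{nv}(y_1^k):=\pi^v(y_1)\prod_{i=1}^{k-1}g(y_{i+1}|y_1^i)$, where $g(\cdot|y_1^i)$ is the probability density proportional to
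\begin{equation}\label{gi}
p_\X(y)\,\mathfrak{n}(\alpha\beta+v,\alpha,u(y)),\qquad
\alpha:=s^2(t_i)(n-i-1),\quad \beta:=t_i+\frac{\mu_3(t_i)}{2s^4(t_i)(n-i-1)}.
\end{equation}
We compare both $p_{nv}$ and $g_{nv}$ with the plain adaptive tilt
\[
q_{nv}(y_1^k):=\prod_{i=0}^{k-1}\pi^{m_i}(y_{i+1}).
\]
If $m_i\notin J$, the corresponding factors of $g_{nv}$ and $q_{nv}$ are undefined. We then take them equal to $p_\X$; any other density would do.

\begin{theorem}\label{thm:point}
Let $K\subset J$ be a compact interval. For $v\in K$, $n-k\ge N_0$ and all real $w$,
\begin{align}
\|p_{nv}-q_{nv}\|+\|g_{nv}-q_{nv}\|&\le C\eta,\label{point}\\
\|q_{nv+w}-q_{nv}\|&\le C\eta\,(1+|w|).\label{shift}
\end{align}
\end{theorem}

Consider, as in \cite{BC}, a positive sequence $\epsilon_n$ with
\begin{align}
\epsilon_n\sqrt{n-k}&\to\infty,\tag{E1}\\
\epsilon_n(\log n)^2&\to0.\tag{E2}
\end{align}
Then $\eta=o(\epsilon_n)$. By \eqref{point} and \eqref{markov}, $p_{nv}/g_{nv}-1$ is $o(\epsilon_n)$ in probability under both $P_{nv}$ and $G_{nv}$. This is Theorem 1 of \cite{BC}, without its factor $(\log n)^2$.

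We turn to the condition $(\U_{1,n}>na)$. For $c=c_n>0$ the approximating density of \cite{BC}, written in the variable $w=n(v-a)$, is
\begin{equation}\label{gnA}
g_{nA}:=\frac{1}{1-e^{-nc\tau}}\int_0^{nc}g_{na+w}\,\nu(w)\,dw,\qquad \nu(w):=\tau e^{-\tau w}.
\end{equation}
The hypotheses made there are (E1), (E2),
\begin{align}
(n-k)\tau^2\to\infty,&\qquad \tau/\epsilon_n\to\infty,\tag{A}\\
nc\tau\to\infty,&\qquad \sup_n\, nc/(n-k)<\infty,\tag{C}
\end{align}
and a condition on the variance function $V:=s^2\circ m^{-1}$, namely
\begin{equation}
\sup_n\ \sqrt n\,\tau\int_a^\infty V'(v)e^{-n\tau(v-a)}dv<\infty.\tag{V}
\end{equation}
The rate asserted is, for any fixed $\delta\in(0,1)$,
\[
\delta_n:=\max\left(\epsilon_n(\log n)^2,\ e^{-\delta nc\tau}\right).
\]

\begin{theorem}\label{thm:main}
If $n-k\to\infty$ and $n\tau^2\to\infty$, then for large $n$
\begin{equation}\label{main}
\|p_{nA}-g_{nA}\|\le C(\eta+\rho_n)+2e^{-nc\tau}.
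\end{equation}
In particular, assume {\rm (A), (C), (E1)} and {\rm (E2)}. Then
\begin{enumerate}
\item[\rm(i)] $p_{nA}(Y_1^k)=g_{nA}(Y_1^k)\,(1+o_{P_{nA}}(\delta_n))$,
\item[\rm(ii)] $p_{nA}(Y_1^k)=g_{nA}(Y_1^k)\,(1+o_{G_{nA}}(\delta_n))$,
\end{enumerate}
whenever
\begin{equation}
\rho_n=o(\delta_n).\tag{R}
\end{equation}
\end{theorem}

Both theorems are proved in the Appendix.

\begin{remark}
Condition (R) does not appear in \cite{BC}. It follows from (E1) as soon as $\liminf n\tau^3(\log n)^2>0$. So it is automatic for large deviations, and for moderate deviations with $a-E\U$ at least of order $n^{-1/3}$. By (A), it is also automatic when $n-k=O(n^{2/3})$. Whenever it fails, (i) and (ii) are false, by Proposition \ref{prop:nec} below.
\end{remark}

\begin{remark}
Condition (V) and the second halves of (A) and (C) are never used. Under (A) one has $\rho_n\le(n\tau^2)^{-1}(\tau\sqrt{n-k})^{-1}\to0$. So the hypotheses of \cite{BC} always give $\|p_{nA}-g_{nA}\|\to0$, and (R) concerns only the rate.
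\end{remark}

\section{When is the rate $\delta_n$ attained?}\label{sec:far}

The term $\rho_n$ arises because the overshoot $\U_{1,n}-na$ is not exactly exponential. For moderate deviations its conditional mean differs from $1/\tau$ by an amount of order $1/(n\tau^3)$, and by \eqref{shift} a displacement of the endpoint is felt in the run with a factor $\eta$. This loss is real, whatever the distribution of $\U$.

\begin{proposition}\label{prop:nec}
Under {\rm (A), (C), (E1)} and {\rm (E2)}, each of the statements {\rm (i)} and {\rm (ii)} implies {\rm (R)}.
\end{proposition}

For an example, let $\X$ be standard normal, $u(x)=x$, and
\[
a=\tau=n^{-2/5},\qquad n-k=\lfloor n^{9/10}\rfloor,\qquad \epsilon_n=n^{-3/7},\qquad c=n^{-1/10}.
\]
Here $k/n\to1$, $V'=0$, and all of (A), (C), (V), (E1), (E2) hold. Yet $\rho_n\sim n^{-1/4}$, while $\delta_n=n^{-3/7}(\log n)^2$ for large $n$. Thus Theorem 2 of \cite{BC} is not true without (R).

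A small change in the mixing density removes the restriction. Let $\nu^*$ be the probability density on $(0,\infty)$ proportional to $\exp\left(-\tau w-w^2/(2ns^2(\tau))\right)$. Let $g^*_{nA}$ be the mixture of the $g_{na+w}$ with respect to $\nu^*$ conditioned on $(0,nc)$.

\begin{proposition}\label{prop:repair}
If $n-k\to\infty$ and $n\tau^2\to\infty$, then $\|p_{nA}-g^*_{nA}\|\le C\eta+4e^{-nc\tau}$ for large $n$. Hence {\rm (i)} and {\rm (ii)} hold for $g^*_{nA}$ under {\rm (A), (C), (E1)} and {\rm (E2)} alone.
\end{proposition}

The two propositions are proved in Section \ref{app:prop}.

\section{Appendix}

\subsection{Two lemmas}\label{app:lem}

Fix a compact interval $K\subset J$, and $d>0$ such that $K':=K+[-2d,2d]\subset J$. For $v=m(t)$ let $h_N=h^v_N$ be the density of $\U_{1,N}-Nv$ when the $\X_i$ are i.i.d.\ with density $\pi^v$. Thus
\begin{equation}\label{tilt}
f_N(Nv+x)=\phi(t)^Ne^{-t(Nv+x)}h^v_N(x).
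\end{equation}
Write $s^2=s^2(t)$, $\gamma_N:=\mathfrak{n}(0,Ns^2,\cdot)$ and $D_N:=h_N-\gamma_N$.

\begin{lemma}\label{lem:llt}
For $v\in K'$, $N\ge N_0$ and all real $x,x'$,
\begin{equation}\label{llt}
|D_N(x)|\le CN^{-1},\qquad |D_N(x)-D_N(x')|\le C(1+|x-x'|)N^{-3/2}.
\end{equation}
Consequently $\gamma_N(0)/h_N(0)=1+O(N^{-1/2})$ and, uniformly in $v$ and $x$,
\begin{equation}\label{flat}
\frac{h_N(x)}{h_N(0)}-1=\frac{\gamma_N(0)}{h_N(0)}\left(e^{-x^2/(2Ns^2)}-1\right)+O\left(\frac{1+|x|}{N}\right)=O\left(\frac{1+x^2}{N}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be the characteristic function of $u(\X)-v$ under $\pi^v$, and $\Delta(z):=|\psi(z)^N-e^{-Ns^2z^2/2}|$. By Taylor's formula there is $z_0>0$, independent of $v\in K'$, such that $|\psi(z)|\le e^{-s^2z^2/4}$ and $|\psi(z)-e^{-s^2z^2/2}|\le C|z|^3$ for $|z|\le z_0$. In this range $\Delta(z)\le CN|z|^3e^{-(N-1)s^2z^2/4}$, so
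\[
\int_{|z|\le z_0}\Delta(z)\,dz\le CN^{-1},\qquad \int_{|z|\le z_0}|z|\Delta(z)\,dz\le CN^{-3/2}.
\]

For the other values of $z$, choose $\kappa\in(1,2]$ with $\kappa\, m^{-1}(K')\subset\Theta$. Then
\[
\int\left(e^{tx}f_r(x)\right)^\kappa dx\le(\sup f_r)^{\kappa-1}\phi(\kappa t)^r\le C .
\]
The Fourier transform is bounded from $L^\kappa$ to $L^{\kappa/(\kappa-1)}$ (Hausdorff--Young), so $\int|\psi|^{r\kappa/(\kappa-1)}\le C$. Also $\sup_{|z|\ge z_0}|\psi(z)|<1$, because $\U$ has a density. This supremum is continuous in $v$, since $v\mapsto\pi^v$ is continuous in $L^1$, and so it stays away from $1$ on $K'$. Therefore $\int_{|z|>z_0}\Delta$ is exponentially small in $N$, uniformly on $K'$.

Fourier inversion and the bound $|e^{-izx}-e^{-izx'}|\le\min(2,|z||x-x'|)$ now give \eqref{llt}. Taking $x'=0$ and dividing by $h_N(0)$ gives \eqref{flat}.
\end{proof}

The second lemma adds up the one step errors.

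\begin{lemma}\label{lem:chain}
Let $v\in K$ and $b\ge1$. Let $\mathfrak{r}$ be a probability density on $\mathbb{R}^k$, with successive conditional densities $\mathfrak{r}(\cdot|y_1^i)$, $0\le i<k$. Suppose that, whenever $|m_i-v|\le d$, the density $\mathfrak{r}(\cdot|y_1^i)$ is proportional to $(1+\zeta_i)\pi^{m_i}$, where the function $\zeta_i$ may depend on $y_1^i$ and
\[
\int\zeta_i^2\,\pi^{m_i}\le\frac{b^2}{(n-i)^2}.
\]
Then $\|\mathfrak{r}-q_{nv}\|\le Cb\eta$.
\end{lemma}

\begin{proof}
We may assume $b\eta\le1/2$. Expectations are under $Q_{nv}$. Let $T$ be the first $i<k$ with $|m_i-v|>d$, and $T:=k$ if there is none. Since
\[
m_{i+1}-m_i=-\frac{u(y_{i+1})-m_i}{n-i-1},
\]
the sequence $m_i$ stopped at $T$ is a martingale starting from $v$. By Chebyshev's inequality and \eqref{eta},
\[
Q_{nv}(T<k)\le d^{-2}E(m_T-v)^2\le C\eta^2 .
\]

For $i<T$ we have $|\int\zeta_i\pi^{m_i}|\le b/(n-i)\le b\eta\le1/2$. So, given $y_1^i$, the ratio
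\[
\ell_i:=\frac{\mathfrak{r}(y_{i+1}|y_1^i)}{\pi^{m_i}(y_{i+1})}=\frac{1+\zeta_i(y_{i+1})}{1+\int\zeta_i\pi^{m_i}}
\]
has mean $1$ and variance at most $4b^2/(n-i)^2$. By successive conditioning, $L:=\prod_{i<T}\ell_i$ satisfies $EL=1$ and $EL^2\le\exp(4b^2\eta^2)\le1+8b^2\eta^2$. Hence $E|L-1|\le3b\eta$. As $\mathfrak{r}=Lq_{nv}$ on $\{T=k\}$,
\[
\|\mathfrak{r}-q_{nv}\|=2\int(q_{nv}-\mathfrak{r})^+\le2E|L-1|+2Q_{nv}(T<k)\le Cb\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}

We apply Lemma \ref{lem:chain} three times. Suppose $|m_i-v|\le d$, and write $N:=n-i-1$ and $\xi:=u(y)-m_i$.

\medskip\noindent\textit{The density $p_{nv}$.} By \eqref{pnv}, the conditional density of the next coordinate is proportional to $p_\X(y)f_N(Nm_i-\xi)$. By \eqref{tilt} it is therefore proportional to
\[
\pi^{m_i}(y)\,h_N^{m_i}(-\xi)/h_N^{m_i}(0).
\]
Thus $|\zeta_i|\le C(1+\xi^2)/N$ by \eqref{flat}. The fourth moment of $\xi$ under $\pi^{m_i}$ is bounded, so the lemma applies with $b=C$.

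\medskip\noindent\textit{The density $g_{nv}$.} Here $\zeta_0=0$. For $i\ge1$ the mean in \eqref{gi} is $\alpha t_i+v_i$, where $v_i:=v+\mu_3(t_i)/(2s^2(t_i))$ is bounded. Expanding the square shows that $g(y|y_1^i)$ is proportional to
\[
\pi^{m_i}(y)\exp\left(-(u(y)-v_i)^2/(2\alpha)\right).
\]
Again $|\zeta_i|\le(u(y)-v_i)^2/(2\alpha)\le C(1+\xi^2)/N$. This proves \eqref{point}.

\medskip\noindent\textit{The density $q_{nv+w}$.} We may assume $\eta|w|\le\varepsilon$ for a small constant $\varepsilon\le d$, since otherwise \eqref{shift} is trivial. The next coordinate has the tilted density at $m_i+w/(n-i)\in K'$. This is proportional to $\pi^{m_i}(y)e^{\theta\xi}$ with $|\theta|\le C|w|/(n-i)\le C\varepsilon$, because $m^{-1}$ is Lipschitz on $K'$. So $|\zeta_i|\le|\theta\xi|e^{C\varepsilon|\xi|}$. For $\varepsilon$ small enough the lemma applies with $b=C(1+|w|)$, which proves \eqref{shift}. \qed

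\subsection{Proof of Theorem \ref{thm:main}}\label{app:two}

Take for $K$ a compact interval of $J$ with $\lim a_n$ in its interior, and let $n$ be large.

\medskip\noindent\textit{Step 1. The overshoot.} Let $\lambda$ be the density of $\U_{1,n}-na$ given $(\U_{1,n}>na)$, so that $p_{nA}=\int_0^\infty p_{na+w}\lambda(w)\,dw$. By \eqref{tilt},
\begin{equation}\label{lambda}
\lambda=\nu\,\frac{1+\zeta}{1+\bar\zeta},\qquad \zeta(w):=\frac{h^a_n(w)}{h^a_n(0)}-1,\qquad \bar\zeta:=\int_0^\infty\zeta\nu .
\end{equation}
Recall that $\int_0^\infty w^j\nu(w)\,dw=j!\,\tau^{-j}$. By \eqref{flat}, $|\zeta(w)|\le C(1+w^2)/n$, and so $|\bar\zeta|\le C/(n\tau^2)\to0$. Therefore
\begin{equation}\label{over}
|\lambda(w)-\nu(w)|\le C\,\frac{\tau^{-2}+w^2}{n}\,\nu(w).
\end{equation}

\medskip\noindent\textit{Step 2. Integration over the endpoint.} For all $w>0$,
\[
\|p_{na+w}-q_{na+w}\|+\|g_{na+w}-q_{na+w}\|\le C\left(\eta+w^2/n^2\right).
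\]
Indeed this follows from \eqref{point} if $a+w/n\in K$, and otherwise $w/n$ is bounded away from $0$. Integrated against $\nu$, or against $\lambda$ using \eqref{over}, the right side is at most $C(\eta+(n\tau)^{-2})\le C\eta$. The truncation in \eqref{gnA} changes $\nu$ by $2e^{-nc\tau}$ in $L^1$. Since $\int(\lambda-\nu)=0$, we obtain
\begin{equation}\label{decomp}
p_{nA}-g_{nA}=\int_0^\infty(q_{na+w}-q_{na})(\lambda-\nu)(w)\,dw+R_n,\qquad \|R_n\|\le C\eta+2e^{-nc\tau}.
\end{equation}
By \eqref{shift} and \eqref{over}, the norm of the integral is at most
\[
\frac{C\eta}{n}\int_0^\infty(1+w)(\tau^{-2}+w^2)\nu(w)\,dw\le C\rho_n .
\]
This proves \eqref{main}.

Under (A), (C), (E1) and (E2) we have $n-k\to\infty$, $n\tau^2\to\infty$ and $\delta_n\to0$, and both $\eta$ and $e^{-nc\tau}$ are $o(\delta_n)$. With (R), the bound \eqref{main} is $o(\delta_n)$, and \eqref{markov} gives (i) and (ii). \qed

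\subsection{Proofs of the results of Section \ref{sec:far}}\label{app:prop}

We keep the notation of Section \ref{app:two}, with $h_N=h_N^a$ and $s^2=s^2(\tau)$.

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Suppose that (R) fails, and work along a subsequence on which $\delta_n=O(\rho_n)$. Then $(n-k)^{-1/2}$, $\eta$ and $e^{-nc\tau}$ are $o(\rho_n)$. The first of these relations reads $n\tau^3=o(\sqrt{k/n})$, and it implies $\tau=o(\sqrt{k/n})$. So $\tau\to0$ and, by (A),
\[
\sigma:=(n-k)\eta=\sqrt{k(n-k)/n}\to\infty .
\]
Note that $\sigma^2\le\min(k,n-k)$. By (A) we may choose $B=B_n$ with $\tau B\to\infty$ and $B=o(\sqrt{n-k})$.

\medskip\noindent\textit{Step 1. Reduction to $w\le B$.} By \eqref{over},
\begin{equation}\label{tail}
\int_0^\infty(1+w)|\lambda-\nu|=O\left(\frac1{n\tau^3}\right),\qquad \int_B^\infty(1+w)|\lambda-\nu|=o\left(\frac1{n\tau^3}\right).
\end{equation}
In \eqref{decomp}, use \eqref{shift} for $w>B$ and \eqref{point} for $w\le B$. This gives
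\[
p_{nA}-g_{nA}=H+R'_n,\qquad H:=\int_0^B(p_{na+w}-p_{na})(\lambda-\nu)(w)\,dw,\qquad\|R'_n\|=o(\rho_n).
\]

\medskip\noindent\textit{Step 2. The mean overshoot.} By \eqref{flat},
\[
\zeta(w)=-\frac{\gamma_n(0)}{h_n(0)}\,\frac{w^2}{2ns^2}+O\left(\frac{1+w}{n}+\frac{w^4}{n^2}\right).
\]
Under $\nu$ the covariance of $w$ and $w^2$ is $4/\tau^3$. The covariance of $w$ and the remainder is $O(n^{-1}\tau^{-2}+n^{-2}\tau^{-5})=o(n^{-1}\tau^{-3})$. So \eqref{lambda} and \eqref{tail} yield
\begin{equation}\label{mean}
\int_0^Bw\,(\lambda-\nu)(w)\,dw=-\frac{2+o(1)}{s^2n\tau^3}.
\end{equation}

\medskip\noindent\textit{Step 3. A set on which $H$ is large.} On $[-2\sqrt N,2\sqrt N]$ the function $\gamma_N$ is of exact order $N^{-1/2}$, and $1/\gamma_N$ has a uniformly bounded derivative. By \eqref{llt}, $h_N/\gamma_N=1+O(N^{-1/2})$ there, and this ratio varies by $O((1+w)/N)$ between two points at distance $w$.

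Let $Z:=u_{1,k}-ka$ and $F:=\{\sigma\le Z\le2\sigma\}$. Under $P_{na}$ the density of $Z$ is $h_k(z)h_{n-k}(-z)/h_n(0)$, which is at least $1/(C\sigma)$ on $[\sigma,2\sigma]$. Hence $P_{na}(F)\ge1/C$. By \eqref{pnv} and \eqref{tilt}, uniformly on $F\cap\{p_{na}>0\}$ and for $0\le w\le B$,
\begin{align*}
\frac{p_{na+w}}{p_{na}}&=\frac{h_{n-k}(w-Z)}{h_{n-k}(-Z)}\,\frac{h_n(0)}{h_n(w)}
=\exp\left(\frac{wZ}{s^2(n-k)}-\frac{\eta^2w^2}{2s^2}+O\left(\frac{1+w}{n-k}\right)\right)\\
&=1+\frac{wZ}{s^2(n-k)}+o\big(\eta(1+w)\big).
\end{align*}
The last line uses $\eta\le Z/(n-k)\le2\eta$, $\eta B\to0$ and $1/(n-k)=\eta/\sigma=o(\eta)$. With \eqref{tail} and \eqref{mean}, it follows that $|H|\ge\rho_np_{na}/s^4$ on $F$ for large $n$.

\medskip\noindent\textit{Step 4. Conclusion.} By Step 2 of Section \ref{app:two}, $p_{nA}$ is within $C\eta$ of $\int q_{na+w}\lambda(w)\,dw$. So Theorem \ref{thm:point}, \eqref{over} and (A) give $\|p_{nA}-p_{na}\|\le C\eta/\tau\to0$. By \eqref{main}, also $\|g_{nA}-p_{na}\|\to0$. By Markov's inequality, $g_{nA}/p_{na}\to1$ and $R'_n/(\rho_np_{na})\to0$ in $P_{na}$-probability. The event
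\[
|p_{nA}-g_{nA}|>\rho_n\,g_{nA}/(2s^4)
\]
therefore has probability bounded away from $0$ under $P_{na}$, hence under $P_{nA}$ and $G_{nA}$. As $\delta_n=O(\rho_n)$, both (i) and (ii) fail.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
The density $\nu^*$ has the form \eqref{lambda}, with $\zeta^*(w):=e^{-w^2/(2ns^2)}-1$ in place of $\zeta$. Since $|\zeta^*(w)|\le Cw/\sqrt n$, formula \eqref{flat} gives $|\zeta(w)-\zeta^*(w)|\le C(1+w)/n$. Hence, for large $n$,
\[
\nu^*\le2\nu,\qquad |\lambda(w)-\nu^*(w)|\le C\,\frac{\tau^{-1}+w}{n}\,\nu(w).
\]
Repeat Step 2 of Section \ref{app:two} with $\nu^*$ in place of $\nu$. The truncation costs at most $4e^{-nc\tau}$, and the integral in \eqref{decomp} now has norm at most $C\eta/(n\tau^2)\le C\eta$. The last assertion follows from \eqref{markov}.
\end{proof}

\end{document}
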